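# The Price of Locality in Non-Cooperative Scheduling of Multiple Bag-of-Task Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $K$ bag-of-task applications flood a master-worker platform and each resource is shared equally, every application can lose a factor of order $K$. The known remedies exchange information across the platform. We show that most of this worst-case loss can be removed with no exchange at all.

We work in the steady-state multi-port model, with $d$ resources per worker. A policy is *local* if each worker sets its shares from its own capacities and the true task requirements alone. It is *fair* if no application gets less than it would from a $1/K$ slice of the worker. For two resources (link and CPU), we give a closed-form fair local policy whose geometric-mean throughput is within $O(\log K)$ of the centralized optimum on every platform. We prove a matching lower bound, which holds even for a coordinator that allocates the workers one by one as it discovers them. For fixed $d\ge3$, the optimal factor lies between $\Omega(\log^{d-1}K)$ and $O(\log^{2d-3}K)$.

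The best selfishness degradation factor that fair local policies can guarantee for all workloads is exactly $d$. Finally, if tasks need not use every resource, then fair, non-wasteful local policies can always avoid Braess-like paradoxes when $d=2$, and cannot when $d\ge3$.

## I. Introduction

Shared computing platforms gather machines that differ widely in speed and connectivity, and applications that differ as widely in what a task needs. The simplest way to run such a platform is to let every application send tasks everywhere and to let each machine arbitrate. Legrand and Touati [1] analyzed this arrangement when each link and each processor is shared equally among its users. They found that the equilibrium is Pareto optimal on each worker but not always on the platform, and they concluded that applications must cooperate. Other work obtains efficiency from a central scheduler [2], [5], from exchanged prices [3], or from feedback on the total throughput of each application [6].

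This leaves open whether the loss comes from equal sharing or from deciding worker by worker. We show that the worst-case loss comes almost entirely from the former. A worker that knows the task requirements can choose shares that are good whatever the other workers turn out to be, much as an oblivious routing [15] is good for every traffic pattern. Our contributions, all in the steady-state multi-port model, are the following.

- In Section III we construct a fair local policy whose geometric-mean throughput is within $O(\log K)$ of the centralized optimum in the model of [1]. With a fixed number $d$ of resources, the factor is $O(\log^{2d-3}K)$. These bounds depend neither on the number of workers nor on the magnitudes of the parameters. Equal sharing can lose a factor of order $K$, as can dominant resource fairness (DRF) [4] and proportional fairness applied worker by worker (Section II-E). The inefficiency of per-worker DRF was already observed in [5].

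- In Section IV-A we prove a lower bound of $\Omega(\log^{d-1}K)$, which also applies to online allocation. The answer for the model of [1] is therefore $\Theta(\log K)$. For arbitrary additive utilities, online allocation must lose $\Omega(K)$ [8]. The logarithmic guarantees of [8], [9] rely on predictions or depend on how unbalanced the utilities are. Ours uses only the small number of resource types, and needs no memory. Rules that divide each item in isolation are also studied in [10], for a utilitarian objective.

- In Section IV-B we study the selfishness degradation factor of [1], which measures the distance to the Pareto border. The best value that fair local policies can guarantee for all workloads is exactly $d$, hence $2$ in the model of [1].

- In Section IV-C we address the question, raised in [1], of what causes Braess-like paradoxes. It is classical that fairness and efficiency can force *some* user to lose from an upgrade [14], [4]. We show that with three resources, and some zero demands, every fair non-wasteful local policy can make *all* users lose. Under equal sharing, they can all lose a factor close to $K/3+1$, even with positive demands.

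- In Section V we derive guarantees for coalitions and for the completion times of finite bags released together.

Section VI concludes with the limits of these results.

## II. Platform and Application Models

### A. Platform Model

A master serves $N\ge1$ workers, each of which has $d\ge2$ resources. As in [1], we make the multi-port assumption: different workers do not interfere.

**Definition 1.** A *platform* is a list of capacity vectors $C_1,\dots,C_N\in\mathbb R_{>0}^d$.

The model of [1] has $d=2$ and $C_n=(B_n,W_n)$, the link bandwidth and the computing power. Further resources can represent a disk, a GPU or a return link.

### B. Application Model

Each of the $K$ applications consists of many identical independent tasks, which we treat as a fluid.

**Definition 2.** A *workload* is a list of nonzero vectors $a_1,\dots,a_K\in\mathbb R_{\ge0}^d$. A task of application $k$ consumes an amount $a_{kr}$ of resource $r$.

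In [1], $a_k=(b_k,w_k)$ is positive, and $c_k=b_k/w_k$ is the communication-to-computation ratio.

### C. Global System

A vector of task rates $x\in\mathbb R_{\ge0}^K$ is *feasible* on a worker $C$ if $\sum_kx_ka_k\le C$. The set $U$ of achievable throughputs consists of the sums of one feasible vector per worker. We measure the inefficiency of a positive vector $\alpha\in U$ in two ways:

$$I_\Pi(\alpha)=\max_{\beta\in U}\Big(\prod_k\frac{\beta_k}{\alpha_k}\Big)^{1/K},\qquad I(\alpha)=\max_{\beta\in U}\ \min_k\frac{\beta_k}{\alpha_k}.$$

The first compares $\alpha$ with the proportionally fair point, which maximizes the geometric mean (the Nash welfare). The second is the measure introduced in [1]. Clearly $I\le I_\Pi$.

For a worker $C$, define

$$s_k(C)=\min_{r:\,a_{kr}>0}\frac{C_r}{a_{kr}},\qquad v_{kr}(C)=\frac{a_{kr}\,s_k(C)}{C_r}\in[0,1].$$

Alone on this worker, application $k$ would run at rate $s_k$ and use a fraction $v_{kr}$ of resource $r$. We call $r$ *dominant* for $k$ if $v_{kr}=1$. Every application has a dominant resource.

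If each application runs at rate $s_k/K$, the idle fraction of resource $r$ is

$$\ell_r(C)=\frac1K\sum_k\big(1-v_{kr}(C)\big).$$

We write $\ell(C)=\min_r\ell_r(C)$.

### D. A Non-Cooperative Game

**Definition 3.** For a given workload, a *local policy* maps each capacity vector $C$ to a feasible vector $x(C)$. The policy is

- *fair* if $x_k(C)\ge s_k(C)/K$ for all $k$ and $C$ (the sharing incentive of [4]);
- *non-wasteful* if, on every worker, each application has a positive demand for some saturated resource.

The worker enforces $x(C)$ as quotas. As in [1], a scheduler chooses where to send its tasks and how fast, but cannot alter their requirements. Flooding every worker is then a dominant strategy, and the equilibrium throughput is

$$\alpha_k=\sum_nx_k(C_n).$$

Every fair policy has $I_\Pi\le K$. Any local policy can be made non-wasteful by raising the rates one after another until each is blocked. This preserves fairness and can only lower $I$ and $I_\Pi$.

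Under *equal sharing*, each application has a *bottleneck*: a saturated resource of which no other application consumes more. For $d=2$ this is the equilibrium of [1]. In general it is the bottleneck max fairness of Bonald and Roberts [7]. It need not be unique, and our statements hold for every choice. Equal sharing is fair and non-wasteful.

### E. A Simple Example

A policy is *envy-free* if no application could run faster with the resources consumed by another on the same worker. Equal sharing is envy-free, as one sees by looking at bottlenecks. So are per-worker DRF and per-worker proportional fairness [4].

Take $d=2$, $N=K$ and $a_k=C_k=(M^k,M^{-k})$, with $M$ large. Then $s_k(C_n)=M^{-|k-n|}$. Dedicating worker $k$ to application $k$ gives everyone throughput $1$.

Now apply an envy-free policy on worker $k$. Each $j\ge k$ must receive at least as much of the first resource as $k$, and each $j\le k$ at least as much of the second. Hence $x_k(C_k)\le1/\max(k,K-k+1)$, and

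$$\alpha_k\le\frac2{K+1}+\frac2{M-1}\qquad\text{for every }k.\tag{1}$$

These policies thus come within a factor two of the worst inefficiency that fairness allows. An efficient local policy has to favor some applications, without knowing which of them are well served elsewhere.

## III. Mathematical Formulation

We first describe a worker geometrically. We then solve a division problem on point sets and derive the policy from it. Let $H_m=\sum_{i\le m}1/i$, and set

$$\Lambda=H_K\binom{\lceil\log_2K\rceil+d-2}{d-2}^{2}.$$

Thus $\Lambda=H_K$ for $d=2$, and $\Lambda=O(\log^{2d-3}K)$ for fixed $d$.

### A. Orthant Representation

Let $P$ be a finite family of points $u_k\in\mathbb R^D$, not necessarily distinct. An *orthant* of $P$ is a nonempty set $\{k:u_k\le z\}$, where $z\in\mathbb R^D$ and the order is coordinatewise.

For each resource $r$, represent the applications with $a_{kr}>0$ by the points

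$$u_k=(a_{kt}/a_{kr})_{t\ne r}\in\mathbb R^{d-1},$$

and call this family $P_r$. Let $Q_r(C)$ be the set of applications for which $r$ is dominant on worker $C$. If it is nonempty, it is the orthant of $P_r$ given by $z=(C_t/C_r)_{t\ne r}$.

### B. Splitting an Orthant

A *splitting rule* assigns to each orthant $Q$ a vector $\mu_Q$ that is positive on $Q$, zero elsewhere, and of sum at most $1$. Given a total order on $P$, the *leader* of $Q$ is its first element. The *cost* of a point is

$$\kappa(k)=\max\{1/\mu_Q(k):k\text{ leads }Q\},$$

with $\kappa(k)=0$ if $k$ leads no orthant. The order will express which applications are most in need on the platform as a whole, so the rule must not depend on it.

**Proposition 1.** Every family $P$ of at most $K$ points in $\mathbb R^{d-1}$ has a splitting rule such that $\sum_k\kappa(k)\le|P|\Lambda$ for every total order.

*Proof.* We use multidimensional divide-and-conquer [11]; a similar decomposition appears in [12]. Let $g(h,D)=\binom{h+D-1}{D-1}$. We show by induction on $h$ that any $m\le\min(K,2^h)$ points in $\mathbb R^D$ have a rule of total cost at most $mH_K\,g(h,D)^2$. This is clear for a single point.

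Suppose $D=1$. Number the points in nondecreasing order, so that each orthant is a prefix $\{1,\dots,j\}$. On this prefix set

$$\mu(k)=\frac1{(j-k+1)H_K}.$$

Let $\{1,\dots,j_k\}$ be the longest prefix led by $k$, if there is one. Then $k$ leads every prefix that ends in $[k,j_k]$, so these intervals are disjoint. The total cost is at most $H_K\sum_k(j_k-k+1)\le mH_K$.

Suppose $D\ge2$ and $m\ge2$. Sort the points by their last coordinate, and split them into a lower half $P^-$ and an upper half $P^+$, each of size at most $2^{h-1}$. Put $g_1=g(h-1,D)$ and $g_2=g(h-1,D-1)$, so that $g_1+g_2\le g(h,D)$. For an orthant $Q$ there are two cases.

- If $Q\subseteq P^-$, use the $D$-dimensional rule of $P^-$.
- Otherwise, every point of $P^-$ satisfies the constraint on the last coordinate. So $Q\cap P^-$ is empty or is an orthant of $P^-$ with that coordinate deleted. Give it the $(D-1)$-dimensional rule, scaled by $g_2/(g_1+g_2)$. Give $Q\cap P^+$ the $D$-dimensional rule of $P^+$, scaled by $g_1/(g_1+g_2)$.

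The leader of $Q$ also leads the piece that contains it. The total cost is therefore at most

$$H_K\Big(|P^-|g_1^2+|P^-|g_2(g_1+g_2)+|P^+|g_1(g_1+g_2)\Big)\le mH_K(g_1+g_2)^2.\qquad\blacksquare$$

### C. The Local Policy

Let $\mu^r$ be the rule of Proposition 1 for $P_r$, with $\mu^r_\emptyset=0$. Define

$$m_k(C)=\frac1d\sum_r\mu^r_{Q_r(C)}(k).$$

These numbers are positive and sum to at most $1$.

In the model of [1] they have a simple form. The worker lists the applications with $c_k\ge B/W$ and those with $c_k\le B/W$, each list starting from the ratio closest to its own. The $i$th application of each list receives weight $1/(2iH_K)$.

**Theorem 1.** For every workload and every platform, the following hold.

1. For $0<\varepsilon\le1$, the local policy $x_k=\big(\frac{1-\varepsilon}K+\varepsilon m_k\big)s_k$ satisfies
$$\frac1K\sum_k\frac{\beta_k}{\alpha_k}\le\frac{d^2\Lambda}\varepsilon\qquad\text{for all }\beta\in U.\tag{2}$$
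2. The local policy $x_k=\big(\frac1K+\ell\,m_k\big)s_k$ is fair and satisfies $I_\Pi(\alpha)\le33\,d^4\Lambda$.

*Proof.* The first policy is feasible because its coefficients sum to at most $1$. The second uses at most a fraction $1-\ell_r+\ell\le1$ of resource $r$, and it is clearly fair.

*A common bound.* Fix weights $\omega_k>0$. Order $P_r$ by decreasing $\omega_k/(a_{kr}\alpha_k)$, breaking ties arbitrarily, and let $\kappa_r$ denote the resulting costs. When $Q_r(C_n)$ is nonempty and has leader $k$, put

$$T_{nr}=\frac{\omega_kC_{nr}}{a_{kr}\alpha_k}=\frac{\omega_ks_k(C_n)}{\alpha_k}.$$

Let $\beta=\sum_ny_n$, with $y_n$ feasible on worker $n$. Each application lies in some $Q_r(C_n)$, and $\sum_ka_{kr}y_{nk}\le C_{nr}$. Hence

$$\sum_k\omega_k\frac{\beta_k}{\alpha_k}\le\sum_{n,r}\ \sum_{k\in Q_r(C_n)}a_{kr}y_{nk}\frac{\omega_k}{a_{kr}\alpha_k}\le\sum_{n,r}T_{nr}.\tag{3}$$

*Part 1.* Take $\omega_k=1$. If $k$ leads $Q_r(C_n)$, then $s_k(C_n)\le(d/\varepsilon)\,\kappa_r(k)\,x_k(C_n)$. The terms with a given $r$ and a given leader $k$ therefore sum to at most $(d/\varepsilon)\kappa_r(k)$. Summing over $k$ and $r$ and applying Proposition 1 gives (2).

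*Part 2.* The difficulty is that $\ell$ may be very small. A *cap* is a set $\{j:a_{jq}>\gamma a_{jt}\}$ with $q\ne t$ and $\gamma>0$. Let the *depth* $\delta_k$ be the smallest size of a cap that contains $k$, or $K$ if there is none. Take $\omega_k=\delta_k/K$.

For fixed $(q,t)$ the caps are nested, so at most $d^2i$ applications have depth at most $i$. The $j$th smallest depth is thus at least $j/d^2$, and

$$\Big(\prod_k\omega_k\Big)^{1/K}\ge\frac{(K!)^{1/K}}{d^2K}\ge\frac1{e\,d^2}.\tag{4}$$

On any worker we also have

$$v_{jt}<\tfrac12\quad\Longrightarrow\quad\ell_t>\frac{\delta_j}{2K}.\tag{5}$$

Indeed, let $q$ be dominant for $j$. The set $\{i:v_{iq}>2v_{it}\}$ is a cap, with $\gamma=2C_q/C_t$, and it contains $j$. Each of its members contributes more than $1/(2K)$ to $\ell_t$.

Call a term $T_{nr}$ with leader $k$ *loose* if $\ell(C_n)\ge\omega_k/4$. In that case $\omega_ks_k(C_n)\le4d\,\kappa_r(k)\,x_k(C_n)$. As in Part 1, the loose terms sum to at most $4d^2K\Lambda$.

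For each remaining term, with leader $k$, choose $t$ such that $\ell_t(C_n)<\delta_k/(4K)$, and let $i$ be the integer with $2^i\le\delta_k<2^{i+1}$. Group these terms by $(r,t,i)$. Consider one group. Let $G$ be its set of workers, and let $S=\sum_{n\in G}C_{nt}$.

Every $n\in G$ has $\ell_t(C_n)<2^i/(2K)$. By (5), every application of depth at least $2^i$ has $v_{kt}\ge1/2$ on *all* the workers of $G$. Each leader $k$ of the group therefore satisfies

$$\alpha_k\ge\sum_{n\in G}\frac{s_k(C_n)}K\ge\frac S{2Ka_{kt}}.$$

Since $s_k(C_n)\le C_{nt}/a_{kt}$, we get $T_{nr}\le2\delta_kC_{nt}/S$. The group thus contributes at most $2^{i+2}$. As $2^i\le K$, all the groups together contribute at most $8d^2K$.

By (3), the arithmetic mean of the numbers $\omega_k\beta_k/\alpha_k$ is at most $4d^2(\Lambda+2)$, and so is their geometric mean. With (4), this gives $I_\Pi\le4e\,d^4(\Lambda+2)\le33\,d^4\Lambda$. $\blacksquare$

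## IV. Inefficiencies and Paradoxes

We now determine which losses no local policy can avoid.

### A. The Price of Locality

**Definition 4.** The *price of locality* $\Phi(K,d)$ is the infimum of the numbers $R$ such that every workload with $K$ applications and $d$ resources has a fair local policy with $I_\Pi\le R$ on all platforms.

An *online rule* knows the workload and sees the workers one at a time. It fixes the allocation of each worker, with full memory of the past, before seeing the next. Local policies are a special case. We consider deterministic rules, since replacing a random allocation by its mean cannot lower the expected Nash welfare.

**Theorem 2.** Let $D\le d-1$ and $q$ be positive integers with $q^D\le K$, and let $R<\frac12\big(\frac{H_q}{2e}\big)^D$. There is a workload on which every online rule, fair or not, has $I_\Pi>R$ for some platform.

*Proof.* We build a random platform on which a worker cannot tell how many applications depend on it.

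*The workload.* Place the applications on the grid $\{1,\dots,q\}^D$, with at most $2K/q^D$ at each point. Let $M$ be large and $M'=M^{q^D}$. An application at $g$ has demand $M'^{-g_t}$ for each resource $t\le D$, demand $1$ for resource $D+1$, and no other demand.

If $z$ is the $j$th grid point in lexicographic order, put $\sigma_z=M^j$. Let the worker $C^z$ have capacity $\sigma_zM'^{-z_t}$ for $t\le D$, and $\sigma_z$ for the other resources. An application at $g$ then has $s_k(C^z)=\sigma_z$ if $g\ge z$. Otherwise $s_k(C^z)\le\sigma_z/M'\le1$.

*The platform.* Let $L\in\{1,\dots,q\}$ be random, with $\Pr[L\ge i]=1/i$. Cut the first axis into consecutive intervals whose lengths are independent copies of $L$, truncating the last one at the boundary. Inside each resulting slab, cut the second axis in the same way and independently. Continue through all the axes. This partitions the grid into boxes. Each box contributes the worker $C^z$ of its lowest corner $z$, and the workers are presented in lexicographic order.

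The lengths drawn in one cutting of an axis sum to less than $2q$, and $\mathbb EL=H_q$. By Wald's identity, one cutting produces at most $2q/H_q$ intervals on average. The expected number of boxes is thus at most $(2q/H_q)^D$.

The corners inside a slab do not depend on its thickness. We may therefore draw the length of an interval only after all the workers inside it have been presented. When $C^z$ is allocated, the untruncated side lengths $L_1,\dots,L_D$ of its box are then independent copies of $L$, independent of the past.

*The throughputs.* Consider an application $k$ at a point $g$ of the box with corner $z$. Put $i_t=g_t-z_t+1$, and let $\sigma_z\theta_k$ be its rate on $C^z$.

An earlier worker gives it rate at most $\sigma_z/M$. A later corner $z'$ has $z'_t>g_t$ in the first coordinate where $z'$ differs from $z$, so its worker gives rate at most $1\le\sigma_z/M$. With $\eta=q^D/M$, it follows that $\alpha_k\le\sigma_z(\theta_k+\eta)$.

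Dividing each worker equally among the applications of its box achieves $\beta_k\ge\sigma_zq^D/(2K\prod_tL_t)$. Hence

$$\frac{\beta_k}{\alpha_k}\ge\frac{q^D}{2K}\cdot\frac1{Y_k}\cdot\prod_t\frac{i_t}{L_t},\qquad\text{where }Y_k=(\theta_k+\eta)\prod_ti_t.\tag{6}$$

*Averaging.* The rates on $C^z$ sum to at most $\sigma_z$. Given the past, a point $g\ge z$ lies in the box of $z$ with probability $1/\prod_ti_t$. Each box therefore contributes at most $1$, in conditional expectation, to $\sum_k\theta_k\prod_ti_t$. Consequently

$$\mathbb E\sum_kY_k\le(2q/H_q)^D+\eta Kq^D.$$

Moreover, $\Pr[L>ie^u\mid L\ge i]\le e^{-u}$ for $u\ge0$, so $\mathbb E\ln(L_t/i_t)\le1$ for each $k$ and $t$. Taking logarithms in (6) and applying Jensen's inequality to the $Y_k$ gives

$$\mathbb E\,\frac1K\sum_k\ln\frac{\beta_k}{\alpha_k}\ge-\ln2-D-\ln\big((2/H_q)^D+\eta K\big).$$

For large $M$ this exceeds $\ln R$, so some platform has $I_\Pi>R$. $\blacksquare$

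**Corollary 1.** We have $\Phi(K,2)=\Theta(\log K)$. For fixed $d$,

$$\Omega(\log^{d-1}K)\le\Phi(K,d)\le O(\log^{2d-3}K).$$

If $d$ varies with $K$, then $\Phi(K,d)=K^{o(1)}$ if and only if $d=o(\log K)$.

*Proof.* The upper bounds follow from Theorem 1. For the last statement, use $\binom{h+d}d\le(e(h+d)/d)^d$, which is $2^{o(h)}$ when $d=o(h)$.

For fixed $d$, apply Theorem 2 with $D=d-1$ and $q=\lfloor K^{1/D}\rfloor$. Then $H_q\ge(\ln K)/D$, and all demands are positive. For varying $d$, fix $q$ with $H_q\ge4e$ and take $D=\min(d-1,\lfloor\log_qK\rfloor)$. This gives $\Phi\ge2^{D-1}$, which is $K^{\Omega(1)}$ along any subsequence where $d=\Omega(\log K)$. $\blacksquare$

### B. Selfishness Degradation Factor

For a given workload, the *selfishness degradation factor* of a policy is the supremum of $I(\alpha)$ over all platforms. By (1), it can be of order $K$ for equal sharing. The dependence on $K$ can be removed entirely.

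**Theorem 3.** Every workload has a fair local policy whose selfishness degradation factor is at most $d$. Conversely, for every $R<K/\lceil K/d\rceil$, there is a workload with positive demands on which every fair local policy has a factor larger than $R$. The best guarantee valid for all workloads is therefore exactly $d$.

*Proof.* We give each task a value that depends only on the workload, and show that every worker can produce a $1/d$ fraction of its largest possible value.

Assume first that all demands are positive. Consider the transportation problem

$$\text{minimize }\sum_{k,r}f_{kr}\ln a_{kr}\quad\text{subject to}\quad f\ge0,\quad\sum_rf_{kr}=1,\quad\sum_kf_{kr}=\frac Kd.$$

Let $f$ be optimal. Exponentiating an optimal dual solution gives positive numbers $p_k$ and $\pi_r$ such that

$$p_k\le\pi_ra_{kr},\qquad\text{with equality whenever }f_{kr}>0.$$

Let $V(C)$ be the maximum of $p\cdot x$ over the vectors feasible on $C$, attained at $x^*(C)$. Then $V(C)\le\pi_rC_r$ for every $r$. Define

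$$x(C)=\frac{s(C)}K+\ell(C)\,x^*(C).$$

This policy is feasible and fair. Choose $r$ with $\ell_r=\ell$. Since $0\le f_{kr}\le1$,

$$\frac{p\cdot s}K\ge\frac1K\sum_kf_{kr}\pi_ra_{kr}s_k=\frac{\pi_rC_r}K\sum_kf_{kr}v_{kr}\ge\frac VK\sum_kf_{kr}v_{kr}\ge V\Big(\frac1d-\ell\Big).$$

The last step uses $\sum_kf_{kr}(1-v_{kr})\le K\ell$. Therefore

$$p\cdot x(C)=\frac{p\cdot s}K+\ell V\ge\frac Vd.\tag{7}$$

If some demands are zero, add $\eta>0$ to every demand, normalize $p$ to have sum $1$, and take a limit point as $\eta\to0$. For each fixed $C$, the quantities $s$, $\ell$ and $V$ converge along the same sequence. So (7) holds for the limiting $p$.

Summing (7) over the workers gives $p\cdot\beta\le d\,p\cdot\alpha$ for every $\beta\in U$. Since $p$ is nonnegative and nonzero, some $k$ has $\beta_k\le d\alpha_k$.

For the converse, divide the applications into $d$ groups of size at most $\lceil K/d\rceil$. Group $r$ has demand $1$ for resource $r$ and demand $M$ for every other resource. Worker $r$ has this same vector as its capacity.

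On worker $r$, resource $r$ is dominant for everyone, so fairness forces $x=s/K$. Thus $\alpha_k=(1+(d-1)/M)/K$. Dedicating each worker to its own group gives $\beta_k\ge1/\lceil K/d\rceil$. Now let $M$ grow. $\blacksquare$

**Remark 1.** In the model of [1], one can take $p_k=\min(b_k,c^*w_k)$, where $c^*$ is a median of the $c_k$. For any $d$, the average of the policies of Theorem 1(2) and Theorem 3 is fair and local, and it meets both guarantees up to a factor two.

### C. Braess-like Paradoxes

Let $\alpha$ and $\alpha'$ be the throughputs before and after an upgrade that raises capacities or adds workers. The *Braess ratio* of a policy is the supremum of $\min_k\alpha_k/\alpha'_k$ over all platforms and upgrades. The policy has a paradox if this ratio exceeds $1$.

With two resources and positive demands, equal sharing has no paradox [1, Theorem 3]. This remains true if some application needs only one of the two resources. That resource is then always saturated, so its total consumption cannot fall. A third resource changes the answer for every policy.

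**Theorem 4.** Every workload has a fair, non-wasteful local policy with Braess ratio at most $d$. Conversely, let $d\ge3$ and

$$R<\max\big(d/2,\ d-2\lceil\log_2d\rceil\big).$$

There is a workload, with some zero demands, on which every fair, non-wasteful local policy has Braess ratio larger than $R$.

*Proof.* The old throughput remains achievable after an upgrade. The Braess ratio is therefore at most the selfishness degradation factor, and the policy of Theorem 3, made non-wasteful, proves the first claim.

For the converse we use workloads with demands in $\{0,1,M\}$ in which no support of a demand vector contains another. There is one worker per application. Its capacities before and after the upgrade are, coordinatewise,

$$C_k=\max(a_k,M^{-2}),\qquad C'_k=\max(a_k,1).$$

On $C_k$, each $j\ne k$ needs a resource of capacity $M^{-2}$. It runs at rate at most $M^{-2}$, and so consumes at most $1/M$ units of any resource. Since some resource used by $k$ is saturated, $\alpha_k\ge1-K/M$. It remains to bound $\alpha'$ for two workloads.

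First take $K=d$, with indices modulo $d$. Let $a_{kk}=1$, let $a_{k,k+1}=0$, and let all other demands be $M$. Then $s_j(C'_k)=1/M$ for $j\ne k$. On $C'_k$, resource $k$ is dominant for the $d-2$ applications $j\notin\{k-1,k\}$. Fairness gives each of them at least $1/d$ of it. Hence $\alpha'_k\le2/d+K/M$.

Next let $h=\lceil\log_2d\rceil$, and suppose that $K=d-2h$ exceeds $d/2$. On the first $K$ resources, let $a_{kk}=1$ and $a_{kr}=M$ for $r\ne k$. Give the applications distinct $h$-bit names, and index the other $2h$ resources by pairs (position, bit). Each application needs one unit of each of the $h$ resources that spell its name, and none of the other $h$. On $C'_k$, resource $k$ is dominant for everyone, and $s_j(C'_k)=1/M$ for $j\ne k$. Hence $\alpha'_k\le1/K+1/M$.

In both cases the claim follows as $M$ grows. $\blacksquare$

**Remark 2.** Each of the three hypotheses is needed.

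- The static policy $s/K$ is fair, local and monotone, but wasteful.
- Strict priority is local and non-wasteful, and its first application never loses from an upgrade.
- A central scheduler can choose a Pareto-optimal point that dominates the static policy. This choice is non-wasteful, gives each application its total fair share, and has no paradox.

Equal sharing can be much worse than the bound $d$.

**Theorem 5.** Let $d=3$, $K=3m$ and $R<m+1$. There is a workload with positive demands on which equal sharing has Braess ratio larger than $R$.

*Proof.* Index both applications and workers by pairs $(g,i)$, with $g\in\mathbb Z/3$ and $1\le i\le m$. On the resources $(g,g+1,g+2)$, in this order, set

$$a_{(g,i)}=(1,\ M^{3i-7m},\ M^{4m-3i}),\qquad C_{(g,i)}=M^i\,(1,\ M^{3i-7m+1},\ M^{4m-3i+1}).$$

The upgrade raises the second capacity to $M^i$. The table gives $\log_M(\text{capacity}/\text{demand})-i$ on worker $(g,i)$.

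| Application | Resource $g$ | $g+1$, before | $g+1$, after | Resource $g+2$ |
|---|---|---|---|---|
| $(g,j)$ | $0$ | $3(i-j)+1$ | $7m-3j$ | $3(j-i)+1$ |
| $(g+1,j)$ | $3j-4m$ | $3i-7m+1$ | $0$ | $11m-3i-3j+1$ |
| $(g+2,j)$ | $7m-3j$ | $3i+3j-11m+1$ | $3j-4m$ | $4m-3i+1$ |

The dominant resources of an application are those with its smallest entry. It can use at most a fraction $1/M$ of any other resource. It holds at least a fraction $1/K$ of its bottleneck, so for $M>K$ its bottleneck is dominant.

Before the upgrade, resource $g$ is the only dominant resource of $(g,i)$, and it is dominant for no other application. It is therefore saturated, and

$$\alpha_{(g,i)}\ge M^i(1-K/M).$$

After the upgrade, resource $g$ is the bottleneck of all $m$ applications $(g+1,j)$. So $(g,i)$ runs at rate at most $M^i/(m+1)$ on this worker.

Any other application, with second index $j$, runs there at rate at most $M^{j-1}$. Indeed, the table bounds its rate by $M^i$ if it is $(g,j)$ with $j>i$, by $M^{i+3(j-i)+1}$ if it is $(g,j)$ with $j<i$, and by $M^{i+3j-4m}\le1$ otherwise. Summing over the workers gives

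$$\alpha'_{(g,i)}\le M^i\Big(\frac1{m+1}+\frac KM\Big).$$

The claim follows as $M$ grows. $\blacksquare$

Every fair policy has Braess ratio at most $K$, so the order of growth in Theorem 5 is optimal.

## V. Performance Measures

Inequality (2) controls more than the geometric mean. In this section we use the policy of Theorem 1(1), which guarantees a fraction $1-\varepsilon$ of the fair share, and we write $R=d^2\Lambda/\varepsilon$. In the model of [1], with $\varepsilon=1/2$, we have $R=8H_K$.

### A. Coalitions

Suppose a set $J$ of applications withdraws its fraction $|J|/K$ of every worker and schedules it centrally, obtaining throughputs $\beta_k$ for $k\in J$. Extend $\beta$ by zero outside $J$. Then $(K/|J|)\beta\in U$, and (2) gives

$$\frac1{|J|}\sum_{k\in J}\frac{\beta_k}{\alpha_k}\le R.$$

No coalition can thus gain more than a factor $R$ on average by cooperating on its own share.

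### B. Completion Times

Suppose now that application $k$ has a finite fluid amount $V_k>0$ of tasks, available at time $0$. The workers do not know these amounts. They apply the policy to the applications that are still unfinished.

**Proposition 2.** The sum of the completion times is at most $32R$ times that of any centralized schedule that knows the $V_k$.

*Proof.* We adapt the median argument that Im, Kulkarni and Munagala [13] gave for proportional fairness. Let $n(t)$ be the number of unfinished applications, so that our sum is $A=\int n(t)\,dt$. Let $\zeta(t)$ be a median of their progress rates $\alpha_k(t)/V_k$. Their total progress rate is at least $n\zeta/2$, so $\int_u^\infty n\zeta\,dt\le2n(u)$. Integrating over $u$ gives

$$\int_0^\infty t\,n(t)\zeta(t)\,dt\le2A.$$

Call an unfinished application *slow* at time $t$ if its progress rate is at most $\zeta(t)$. At least $n(t)/2$ applications are slow.

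In the centralized schedule, let $T_k^*$ be the completion time of $k$, and let $F_k(u)$ be the fraction of $k$ completed by time $u$. Apply (2), for the applications unfinished at time $t$, to the average centralized throughput over $[0,u]$. This gives

$$\sum_{k\text{ slow at }t}F_k(u)\le uR\,n(t)\zeta(t).$$

Take $u=t/(8R)$. At most $t\,n(t)\zeta(t)/8$ slow applications then have $8RT_k^*\le t$. Integrating the number of slow applications over time yields

$$\frac A2\le8R\sum_kT_k^*+\frac A4.\qquad\blacksquare$$

By comparison, in the example of Section II-E with $V_k=1$, inequality (1) shows that equal sharing loses a factor of order $K$ for this measure too.

## VI. Conclusion

The worst-case inefficiency of non-cooperative bag-of-task scheduling is due mainly to the choice of sharing rule. With a link and a CPU per worker, equal sharing can cost every application a factor of order $K$. Workers that never communicate can be fair and still stay within $O(\log K)$ of the proportionally fair optimum, or within a factor $2$ of the Pareto border. Both bounds are optimal, the first up to a constant. The absence of Braess-like paradoxes found in [1] is special to two resources.

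These results have limits. For $d\ge3$ we have only located the exponent of the logarithm between $d-1$ and $2d-3$. The constants in Theorem 1 are not optimized, and the worst-case examples use demands spread over many orders of magnitude. Our policies need the true task requirements, and we make no claim about schedulers that inflate them. They are also not envy-free on each worker, which Section II-E shows to be unavoidable. Finally, the proofs use the independence of the workers, so the one-port model remains open.
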